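# Structured Spikes: Optimal Posterior Contraction for Multiple Gaussian Graphical Models with Bounded Degree and Spectrum

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask whether a posterior based on the exact Gaussian likelihood can estimate $K$ sparse $p\times p$ precision matrices entrywise from $n\ll p$ observations per class. We assume sub-Gaussian data, a union graph of degree at most $d$, and eigenvalues in $[1/\xi,\xi]$. We construct an explicit prior, depending on the problem size and these bounds but not on the data. Once $n/\log p$ exceeds a polynomial in $d,\xi,K$, its posterior contracts in the $\ell_\infty$ and spectral norms at the rate $\sqrt{(\log p)/n}$, up to another such polynomial. For fixed $d,\xi,K$ this is the minimax rate. Decomposability, incoherence, $\ell_\infty$ bounds on an inverse Hessian, and minimal signal strength are not assumed. With high probability, the latent graph has no false edge and contains every edge whose squared weights sum to a sufficiently large multiple of $(K+\log p)/n$.

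Our spike leaves small nonzero entries outside the latent graph, and we prove that this is unavoidable. For every $\eta\in(0,1/2)$ there are fixed $d,\xi$ for which no posterior, and no global minimizer of a likelihood with a data-independent penalty, can uniformly preserve all true zeros and have $\ell_\infty$ error at most $\min(n,p)^{1/2-\eta}/\sqrt n$.

**Keywords:** graphical models, spike-and-slab priors, posterior contraction, selection consistency, non-decomposable graphs

## 1. Introduction

In a Gaussian graphical model, the edges of the conditional independence graph are the nonzero off-diagonal entries of the precision matrix. When data come from several related classes, the graphs can be estimated together, either through group penalties (Guo et al., 2011; Danaher et al., 2014) or through hierarchical priors (Peterson et al., 2015; Tan et al., 2017).

Yang et al. (2021) gave the Bayesian approach an entrywise theory. For their GemBag prior, they showed that a local posterior mode has $\ell_\infty$ error of order $\sqrt{(\log p)/n}$ and vanishes outside the true graph. Their result concerns a mode and does not locate the posterior mass. Also, as in Ravikumar et al. (2011) and Gan et al. (2019), its constants involve the maximum absolute row sums of the covariance matrix and of an inverse Hessian. Methods based on regression or linear programming attain this rate under degree and eigenvalue bounds alone (Cai et al., 2011; Ren et al., 2015).

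Results for the full posterior have other restrictions. Frobenius norm contraction requires $p<n$ (Banerjee and Ghosal, 2015; Liu and Martin, 2019). Results for $p\gg n$ assume a decomposable graph (Xiang et al., 2015; Lee and Cao, 2021) or replace the likelihood by a pseudo-likelihood (Atchadé, 2019). This leaves a basic question. Is there any prior for which Bayes' rule, with the actual likelihood, is entrywise accurate on all sparse, well-conditioned models when $n$ is of order $\log p$?

In this paper, we give an answer in two parts.

- Such a prior exists (Theorems 1 and 2). Its spike is a small perturbation whose shape depends on the slab.
- No such prior can make the precision matrix itself vanish outside the true graph, unless it loses a factor of nearly $\sqrt{\min(n,p)}$ relative to $n^{-1/2}$ (Theorem 3).

Section 2 describes the prior. Section 3 states the guarantees and compares them with earlier work. Proofs are given in the appendices.

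### Notations

We identify a $K$-tuple of symmetric $p\times p$ matrices with the corresponding block-diagonal matrix. We write $\langle A,A'\rangle=\operatorname{tr}(AA')$, and use $\|A\|_F$, $\|A\|_2$ and $\|A\|_\infty$ for the Frobenius, spectral and elementwise maximum norms. Note that $\|A\|_\infty\le\|A\|_2$. For a pair $e=\{i,j\}$, let $A_e=(A_{1,ij},\dots,A_{K,ij})$, with Euclidean norm $|A_e|$.

A graph $G$ on $\{1,\dots,p\}$ is a set of pairs. The space $L_G$ consists of the tuples supported on $G$ and the diagonal, and $P_G$ is the orthogonal projection onto it. The union graph of $A$ is $E(A)=\{e:A_e\neq0\}$. The true precision matrices are $\Theta^0$, and we set $\Sigma^0=(\Theta^0)^{-1}$ and $E^0=E(\Theta^0)$. Throughout, $p\ge2$ and $d,\xi\ge1$.

## 2. Bayesian Graphical Models with a Structured Spike

Class $k$ supplies observations $Y_{k,1},\dots,Y_{k,n}\in\mathbb R^p$. Put $S_k=n^{-1}\sum_iY_{k,i}Y_{k,i}^T$ and $S=(S_1,\dots,S_K)$. The Gaussian likelihood is proportional to $\exp\{-n\ell(\Theta)/2\}$, where
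$$\ell(\Theta)=\langle\Theta,S\rangle-\log\det\Theta .$$

### 2.1 Bayesian Model Formulation

Fix a set $\mathcal V$ of at most $3^K$ unit vectors such that $\max_{v\in\mathcal V}v^Tx\ge|x|/2$ for all $x\in\mathbb R^K$. A maximal $1$-separated subset of the unit sphere has these properties. For $K=1$, it is $\{-1,1\}$.

Let $c=1/(8\xi^2)$, and let $\lambda,\delta,\gamma>0$ be hyperparameters. The model has three latent components.

1. A **pattern** $s$, which is a tuple with zero diagonal and $s_e\in\mathcal V\cup\{0\}$ for every $e$. The latent graph $G=E(s)$ must have degree at most $d$.
2. A **slab** $\Phi\in L_G$ with eigenvalues in $[1/(2\xi),2\xi]$.
3. A **spike variable** $U\in L_G$ with $\|U\|_\infty\le\delta$.

Let $\mathcal D_s$ be the set of pairs $z=(\Phi,U)$ allowed for the pattern $s$. Define
$$N(\Phi,U)=\Phi^{-1}U\Phi^{-1}-cU .$$
The precision matrices that enter the likelihood are
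$$\Theta=\Phi+\Phi\,\{P_GN(\Phi,U)+\gamma s\}\,\Phi . \tag{1}$$
The second term is the spike. It is supported on pairs at distance at most three in $G$. Under condition (A.3) below, it is small enough that $\Theta\succ0$.

### 2.2 The Prior

The reference measure is counting measure for $s$, times $dx/\delta$ for each free entry $x$ of $\Phi$ and of $U$. Relative to it, the prior density is proportional to $\exp\{-n\,\mathrm{Pen}/2\}$, where
$$\mathrm{Pen}(s,\Phi,U)=\log\frac{\det\Theta}{\det\Phi}-\langle P_GN+2\gamma s,\Phi\rangle+\tfrac12\langle N,U\rangle+2\gamma\lambda|G| . \tag{2}$$
This function is continuous on a finite union of compact sets and does not involve the data. It therefore defines a proper prior. As in the group-level version of GemBag, one indicator per pair is shared by all classes.

### 2.3 Parameter Inference

Define
$$R(\Phi)=\Phi S\Phi-\Phi,\qquad T(\Phi)=2\Phi-\Phi S\Phi .$$
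By (1) and (2), the posterior $\Pi(\cdot\mid Y)$ has density proportional to $\exp\{-nJ_s(\Phi,U)/2\}$, where
$$J_s(\Phi,U)=\ell(\Phi)+\big\langle N(\Phi,U),\,P_GR(\Phi)+U/2\big\rangle-\gamma\langle s,T(\Phi)\rangle+2\gamma\lambda|G| . \tag{3}$$

The following informal account explains the construction. Ignore sampling noise, suppose $G=E^0$, and put $D=\Phi-\Theta^0$. Let $\Gamma$ be the Hessian of $\ell$ on $L_G$. Up to a constant, the first two terms of (3) are approximately
$$\tfrac c2\|D\|_F^2+\tfrac12\big\langle D+U,(\Gamma-c)(D+U)\big\rangle .$$
Integrating out $U$ thus replaces $\Gamma$ by a multiple of the identity, so $\Gamma^{-1}$ need not be controlled entrywise.

The last two terms of (3) equal $2\gamma\sum_{e\in G}\{\lambda-s_e^TT(\Phi)_e\}$. They select edges by thresholding $T(\Phi)$. This is the de-sparsified statistic of Janková and van de Geer (2015), which is insensitive to first-order errors in $\Phi$.

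## 3. Theoretical Guarantees

### 3.1 Conditions

Let $B=2d\xi K$. The constants $A\ge1$ and $a_1,\dots,a_4$ below are universal.

**(A.1) Tail condition.** The observations are independent, and identically distributed within each class, with mean zero and covariance $\Sigma^0_k$. For some $\sigma\ge1$ and all $u\in\mathbb R^p$,
$$\mathbb E\exp\{u^T(\Theta_k^0)^{1/2}Y_{k,i}\}\le e^{\sigma^2|u|^2/2}.$$
Gaussian data have $\sigma=1$.

**(A.2) Degree and eigenvalue condition.** $\Theta^0$ belongs to $\mathcal U(d,\xi)$, the class of tuples whose union graph has degree at most $d$ and whose eigenvalues lie in $[1/\xi,\xi]$.

**(A.3) Hyperparameters and sample size.**
$$\lambda=A\sigma^2\xi\sqrt{\frac{K+\log p}{n}},\qquad\delta=B^{a_1}\lambda,\qquad\gamma=B^{a_2}\lambda,\qquad\lambda\le B^{-a_3}.$$

For fixed $d,\xi,K,\sigma$, the last requirement says that $n$ is at least a constant multiple of $\log p$.

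### 3.2 Estimation Accuracy

**Theorem 1.** *Under (A.1)–(A.3), with probability at least $1-1/p$,*
$$\Pi\Big(\|\Theta-\Theta^0\|_\infty\le\|\Theta-\Theta^0\|_2\le B^{a_4}\lambda\ \Big|\ Y\Big)\ge1-\frac1p .$$
*On the same event, the matrix (1) obtained from any global minimizer of (3) satisfies the same error bound.*

For fixed $d,K,\sigma$ and $\xi\ge2$, the rate $\sqrt{(\log p)/n}$ cannot be improved. This is the usual consequence of Fano's inequality for models with a single edge of weight a small multiple of $\sqrt{(\log p)/n}$. That bound applies to a posterior draw, which is a randomized estimator.

### 3.3 Sparsity Structure Recovery

Let $E^+=\{e:|\Theta^0_e|\ge3\lambda\}$.

**Theorem 2.** *Under (A.1)–(A.3), with probability at least $1-1/p$,*
$$\Pi\big(E^+\subseteq G\subseteq E^0\mid Y\big)\ge1-\frac1p .$$
*In particular, on this event $\Pi(G=E^0\mid Y)\ge1-1/p$ if every $\{i,j\}\in E^0$ satisfies*
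$$\sum_{k=1}^K(\Theta^0_{k,ij})^2\ge9A^2\sigma^4\xi^2\,\frac{K+\log p}{n}. \tag{4}$$

The threshold (4) does not involve $d$, and it pools evidence across classes. When $K$ is of order $\log p$, an edge can be found even though its weight in each class is only of order $n^{-1/2}$.

### 3.4 The Price of Exact Zeros

The matrix (1) need not vanish outside $G$. The next theorem shows that no choice of prior removes this feature without a large loss of accuracy.

**Theorem 3.** *For every $\eta\in(0,1/2)$ there are constants $d,\xi,n_0$ such that the following holds for all $K\ge1$ and $\min(n,p)\ge n_0$. Let $\hat\Theta$ be either*

*(i) a draw from the posterior under an arbitrary prior on positive definite tuples, or*

*(ii) a measurable global minimizer of $\ell(\Theta)+\mathrm{pen}(\Theta)$, for an arbitrary function $\mathrm{pen}$ with values in $(-\infty,\infty]$.*

*The prior or penalty may depend on $n,p,K,d,\xi$, but not on the data. Then there is $\Theta^0\in\mathcal U(d,\xi)$ such that, for Gaussian data,*
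$$\mathbb P\left(E(\hat\Theta)\subseteq E^0\ \text{ and }\ \|\hat\Theta-\Theta^0\|_\infty\le\frac{\min(n,p)^{1/2-\eta}}{\sqrt n}\right)<\frac9{10}.$$

The obstruction comes from the form of the estimator. The proof of Theorem 1 shows that a posterior draw of the slab $\Phi$ has both no false edges and the optimal rate. Theorem 3 says that such a matrix cannot also be the one that enters the likelihood. The models in its proof contain very weak edges, so it makes no claim about classes with a minimal signal condition.

### 3.5 Comparisons with Existing Works

Compared with Yang et al. (2021), Theorem 1 covers the whole untempered posterior and its global mode, with no Hessian or covariance row-sum constants. For a common graph, their selection result needs $\max_k|\Theta^0_{k,ij}|\gtrsim\sqrt{(\log p)/n}$. When $K=O(\log p)$, this implies (4) up to constants. Theorem 3 shows that, for a global mode, their two conclusions of optimal rate and exact zeros cannot both hold with constants depending only on $d$, $\xi$ and $K$.

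The closest full-posterior result we know is that of Lee and Cao (2021). They obtain strong selection consistency and matrix $\ell_1$ contraction for $p\gg n$. They assume a minimal signal condition and a decomposable graph with $O((n/\log(n\vee p))^{1/3})$ edges in total. Niu et al. (2021) allow a non-decomposable truth when $p=O(n^\alpha)$ with $\alpha<1/3$, and recover its minimal triangulations. Theorems 1 and 2 allow any graph of bounded degree, including graphs with order $p$ edges, with $p$ exponential in $n$.

Several ingredients have precedents. The use of a spectral bound to obtain curvature from the log-determinant follows Loh and Wainwright (2017) and Yang et al. (2021). Hoffmann et al. (2015) construct priors for supremum norm contraction in nonparametric models, and Yang (2019) builds debiasing into a prior for one regression coefficient.

Our results have three limitations. The prior needs upper bounds on $d$, $\xi$ and $\sigma$. We do not claim that the polynomial dependence on $d,\xi,K$ is sharp. Finally, we give no running time guarantee for sampling from this posterior.

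## Appendix A. Proofs of the Main Results

### A.1 Proof of Theorems 1 and 2

Both theorems follow from a deterministic statement. Write $W=S-\Sigma^0$.

**Theorem 4.** *Let $\Theta^0\in\mathcal U(d,\xi)$. Let $\lambda\le B^{-a_3}$ satisfy $n\lambda^2\ge K+\log p$, and put $\delta=B^{a_1}\lambda$ and $\gamma=B^{a_2}\lambda$. Suppose that*
$$\|W\|_\infty\le\lambda,\qquad\max_e|(\Theta^0W\Theta^0)_e|\le\lambda/4 . \tag{5}$$
*Then the event*
$$\{E^+\subseteq G\subseteq E^0,\ \ \|\Phi-\Theta^0\|_\infty\le\delta,\ \ \|\Theta-\Theta^0\|_2\le B^{a_4}\lambda\}$$
*has posterior probability at least $1-e^{-n\lambda^2}$ and contains every global minimizer of (3).*

To deduce Theorems 1 and 2, we check (5). Under (A.1), each entry of $W$ and of $\Theta^0W\Theta^0$ is an average of $n$ independent centered variables. Their sub-exponential norms are at most a universal multiple of $\sigma^2\xi$. The classes are independent and $\lambda\le1$. Bernstein's inequality (Vershynin, 2018, Section 2.8) therefore bounds the probability of each of the events
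$$|W_{k,ij}|>\lambda,\qquad v^T(\Theta^0W\Theta^0)_e>\lambda/8\quad(v\in\mathcal V)$$
by $2\exp\{-c_0A^2(K+\log p)\}$, with $c_0>0$ universal. There are at most $p^2(K+3^K)$ such events. For large $A$, (5) thus holds with probability at least $1-1/p$.

**Conventions.** In this subsection and in Appendix B, $C$ denotes a number bounded by a universal power of $B$. It may change from line to line, and the power does not depend on $a_1,a_2,a_3$. By choosing first $a_1$, then $a_2$, then $a_3$, we may assume
$$\delta\ge C\lambda,\qquad\gamma\lambda\ge C\delta^2,\qquad C\gamma\delta\le\lambda \tag{6}$$
for each of the finitely many such $C$ that occur. These relations also give $\delta\le\gamma$, $C\gamma\le1$ and $C\delta^2\le\lambda$.

For every graph $F$ of degree at most $2d$ and every tuple $X$,
$$\|P_FX\|_2\le(2d+1)\|X\|_\infty\le C\|X\|_2 . \tag{7}$$
Hence $\|\Theta-\Phi\|_2\le C\gamma$ on the support of the prior, and in particular $\Theta\succ0$.

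**Proof of Theorem 4.** We proceed in three steps.

**Step 1. A convex minorant.** Call a pattern $s$ *good* if its graph satisfies $E^+\subseteq G\subseteq E^0$.

Every pattern $t$ has a good *correction* $s$, defined as follows. Set to zero all labels outside $E^0$. For each $e\in E^+$ with $t_e=0$, use a fixed label $s_e\in\mathcal V$ with $s_e^T\Theta^0_e\ge3\lambda/2$. Keep all other labels. A good pattern is its own correction.

For good $s$, put $\Phi^*=P_G\Theta^0$ and $z^*=(\Phi^*,0)$, and let
$$\mathcal N_s=\{z\in L_G^2:\|z-z^*\|_\infty\le\delta\}.$$
We have $\|\Phi^*-\Theta^0\|_\infty\le3\lambda\le\delta$. Therefore $\|\Phi-\Theta^0\|_\infty\le\delta$ on $\mathcal N_s$, and $\mathcal N_s\subseteq\mathcal D_s$. It suffices to prove the theorem for the event
$$\mathcal E=\{s\text{ is good and }z\in\mathcal N_s\}.$$

Let $\kappa=c/12$, and let $\nabla J_s$ denote the gradient on $L_G^2$.

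**Lemma 5.** *Let $t$ be a pattern with graph $F$. Let $s$ be its correction, with graph $G$, and put $q=|F\triangle G|$. For all $z'\in\mathcal N_s$ and $z\in\mathcal D_t$, we have $\|\nabla J_s(z')\|_\infty\le C\delta$ and*
$$J_t(z)\ge J_s(z')+\langle\nabla J_s(z'),P_Gz-z'\rangle+\kappa\|z-z'\|_F^2+\gamma\lambda q/8 . \tag{8}$$

For good $s$ and all $z\in L_G^2$, define
$$\underline J_s(z)=\sup_{z'\in\mathcal N_s}\Big\{J_s(z')+\langle\nabla J_s(z'),z-z'\rangle+\frac\kappa2\|z-z'\|_F^2\Big\}.$$
This function is $\kappa$-strongly convex. By Lemma 5 with $q=0$, it is at most $J_s$ on $\mathcal D_s$. Taking $z'=z$ shows that it equals $J_s$ on $\mathcal N_s$.

**Step 2. Concentration for a good pattern.**

**Lemma 6.** *For good $s$, the function $J_s$ has a stationary point in the interior of $\mathcal N_s$. The probability measure on $L_G^2$ with density proportional to $e^{-n\underline J_s/2}$ gives $\mathcal N_s$ mass at least $1-e^{-3n\lambda^2}$.*

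Both lemmas are proved in Appendix B. Taking $z'$ in (8) to be the stationary point shows that every global minimizer lies in $\mathcal E$.

**Step 3. Summation over patterns.** Put $I(s)=\int_{L_G^2}e^{-n\underline J_s/2}$, with the reference measure of Section 2.2. Let $t$ have correction $s$, with $q\ge1$.

Write $z\in\mathcal D_t$ as $z_1+z_2$, where $z_1=P_Gz$ and $z_2$ is supported on $F\setminus G$. Let $u$ be a pair of tuples supported on $G\setminus F$, with entries in $[-\delta/2,\delta/2]$. The set of such $u$ has reference measure one. We have $\|u\|_F^2+|\langle\nabla J_s(z'),u\rangle|\le C\delta^2q$ and
$$\|z-z'\|_F^2\ge\tfrac12\|z_1+u-z'\|_F^2-\|u\|_F^2+\|z_2\|_F^2 .$$
Taking the supremum over $z'$ in (8) and using (6) gives
$$J_t(z)\ge\underline J_s(z_1+u)+\kappa\|z_2\|_F^2+\gamma\lambda q/10 .$$

Now integrate over $z_1$, $u$ and $z_2$. Each free entry of $z_2$ contributes a factor of at most $\sqrt{\pi/(n\kappa)}/\delta\le1$. Hence
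$$\int_{\mathcal D_t}e^{-nJ_t/2}\le e^{-n\gamma\lambda q/20}I(s)\le e^{-6yq}I(s),\qquad y=n\lambda^2\ge1 .$$

For given $s$ and $q$, there are at most $(p^23^K)^q\le e^{2yq}$ such patterns $t$. The unnormalized posterior mass of $\mathcal E^c$ is therefore at most
$$\Big(e^{-3y}+\sum_{q\ge1}e^{-4yq}\Big)\sum_{s\text{ good}}I(s).$$
The unnormalized mass of $\mathcal E$ is at least $(1-e^{-3y})\sum_{s\text{ good}}I(s)$. The ratio of these bounds is at most $e^{-y}$. ∎

### A.2 Proof of Theorem 3

Put $n_*=\min(n,p)$, $r=n_*^{1/2-\eta}/\sqrt n$ and $\vartheta=\eta/5$. In this proof, constants depend only on $\eta$, and limits are taken as $n_*\to\infty$. Suppose that the probability in the theorem is at least $9/10$ for every $\Theta^0\in\mathcal U(d,\xi)$.

We compare two experiments. In both, classes $2,\dots,K$ have identity precision matrices and the same data. All matrices below refer to class 1.

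**Step 1. The models.** Fix an integer $m$ with $m^\vartheta\ge12$. Take the complete $m$-ary tree with root $o$, depth $L$ and $M=m^L$ leaves, where $L$ is the largest integer with $M\le n_*^{1-4\vartheta}$. Its adjacency matrix $\mathsf A$ satisfies $\|\mathsf A\|_2\le2\sqrt m$.

A *family* consists of a non-leaf node and its children. Each node lies in at most two families. Define
$$\Theta_a=I-\frac{\mathsf A}{4\sqrt m},\qquad\Theta_b=\frac13\Big(\Lambda+\sum_{\text{families }f}\mathbf 1_f\mathbf 1_f^T\Big),$$
where the diagonal matrix $\Lambda\succeq I$ gives $\Theta_b$ a unit diagonal. Both matrices have eigenvalues in $[1/3,m]$. Their entrywise product is
$$H=I-\frac{\mathsf A}{12\sqrt m},$$
whose eigenvalues lie in $[5/6,7/6]$.

Let $h=H^{-1}e_o$. The Neumann series of $H^{-1}$ has nonnegative terms. Thus $1\le h_o\le6/5$, and every leaf $v$ satisfies
$$h_v\ge(12\sqrt m)^{-L}\ge M^{-1/2-\vartheta}.$$

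Let $\Theta^\circ=\operatorname{diag}(\Theta_a,\Theta_b,I)$, of order $p$. Each tree node $v$ corresponds to two coordinates $a_v$ and $b_v$. Put $\tau=M^{-\vartheta}/\sqrt n$ and $\omega=\tau\sqrt M$. For a set $\mathcal I$ of leaves, define
$$\zeta=\tau h^T\mathbf 1_{\mathcal I},\qquad x=H^{-1}\Big(\tau\mathbf 1_{\mathcal I}-\frac{\zeta}{2h_o}e_o\Big),\qquad X=\sum_vx_v(e_{a_v}e_{b_v}^T+e_{b_v}e_{a_v}^T),$$
and set $\Theta^{\mathcal I}=\Theta^\circ+\Theta^\circ X\Theta^\circ$.

Then $x_o=\zeta/2$, $\zeta\le C\omega$ and $\|\Theta^{\mathcal I}-\Theta^\circ\|_F\le C\omega\to0$. The $(a_v,b_v)$ entry of $\Theta^{\mathcal I}$ is $(Hx)_v$. It equals $\tau$ for $v\in\mathcal I$, equals $-\zeta/(2h_o)$ at the root, and is zero otherwise.

All these matrices are supported on the graph $\bar G$ that joins coordinates whose tree nodes are within distance three. They therefore lie in $\mathcal U(d,\xi)$ for some $d,\xi$ depending only on $m$.

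Put each leaf in $\mathcal I$ independently with probability $1/25$. With probability tending to one, $\zeta\ge\omega M^{-\vartheta}/50$. On that event, the choice of $M$ gives
$$r/\zeta\to0,\qquad\omega M^{2\vartheta}\to0,\qquad rM^{3\vartheta}\to0,\qquad M^{2\vartheta}/\sqrt n\to0 . \tag{9}$$

**Step 2. The leaf edges must be omitted.** Adding one leaf to $\mathcal I$ changes $\Theta^{\mathcal I}$ by at most $C\tau$ in Frobenius norm. Under either model, the corresponding log-likelihood ratio is a Gaussian polynomial $f$ of degree two, with mean and variance $O(n\tau^2)$. Thus $\|f\|_{L^2}\le CM^{-\vartheta}$.

Hypercontractivity gives $\|f\|_{L^j}\le(j-1)\|f\|_{L^2}$ for $j\ge2$ (Janson, 1997, Chapter 5). By Markov's inequality with a fixed $j>1/\vartheta$, the likelihood ratio exceeds $2$ with probability $o(1/M)$.

Let the data come from $\Theta^{\mathcal I}$. Let $\hat v$ be the first leaf, in a fixed order, with $\hat\Theta_{a_vb_v}\ne0$, if there is one. Then
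$$\mathbb P(\hat v\in\mathcal I)\le\frac1{25}\sum_v\big\{2\,\mathbb P(\hat v=v\mid v\notin\mathcal I)+o(1/M)\big\}\le\frac1{12}+o(1).$$

Let $\mathcal A^\circ$ be the set of matrices within $r$ of $\Theta^\circ$ in $\ell_\infty$ norm that vanish wherever $\Theta^\circ$ does. Define $\mathcal A^{\mathcal I}$ in the same way from $\Theta^{\mathcal I}$, and also require a zero at every leaf pair $(a_v,b_v)$.

Under $\Theta^\circ$, we have $\mathbb P(\hat\Theta\in\mathcal A^\circ)\ge0.9$. Under $\Theta^{\mathcal I}$, a successful output outside $\mathcal A^{\mathcal I}$ has $\hat v\in\mathcal I$. Hence $\mathbb P(\hat\Theta\in\mathcal A^{\mathcal I})\ge0.8$ for large $n_*$.

**Step 3. A sign inequality.** Let $\Sigma^\circ$ and $\Sigma^{\mathcal I}$ be the two covariance matrices. Couple the samples by applying their square roots to the same standard Gaussian vectors, and let $S^\circ$ and $S^{\mathcal I}$ be the sample covariances. We claim that, with probability tending to one,
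$$\langle\Theta'-\Theta,\,S^{\mathcal I}-S^\circ\rangle>0\qquad\text{for all }\Theta\in\mathcal A^\circ,\ \Theta'\in\mathcal A^{\mathcal I}. \tag{10}$$

The matrix $Z=\Theta'-\Theta$ is supported on $\bar G$ and the diagonal. It vanishes at $(a_v,b_v)$ for $v\ne o$, and $\|Z\|_2\le C(\omega+r)\le C\omega$. Expanding the inverse to second order gives
$$\langle Z,\Sigma^{\mathcal I}-\Sigma^\circ\rangle\ge-\langle Z,X\rangle-C\omega^3\ge\zeta\Big(\frac\zeta{2h_o}-2r\Big)-C\omega^3\ge\frac{\zeta^2}3,$$
where the last step uses (9).

Let $\Xi=P_{\bar G}\{(S^{\mathcal I}-\Sigma^{\mathcal I})-(S^\circ-\Sigma^\circ)\}$. Since $\bar G$ has bounded degree, summing the variances of the entries gives
$$\mathbb E(\|\Xi\|_F^2\mid\mathcal I)\le\frac Cn\big\|(\Sigma^{\mathcal I})^{1/2}-(\Sigma^\circ)^{1/2}\big\|_F^2\le\frac{C\omega^2}n .$$
The matrix $\Xi$ vanishes outside the at most $4M$ tree coordinates. On those coordinates, $Z$ has Frobenius norm at most $C(\omega+r\sqrt M)$. Therefore
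$$\sup_Z\frac{|\langle Z,\Xi\rangle|}{\zeta^2}=O_P\Big(\frac{M^{2\vartheta}}{\sqrt n}+rM^{3\vartheta}\Big)=o_P(1),$$
which proves (10).

**Step 4. Contradiction.** Write $\ell^\circ$ and $\ell^{\mathcal I}$ for $\ell$ in the two experiments. The log-determinants and the other classes cancel in the following comparison, so (10) says that
$$\ell^\circ(\Theta)+\ell^{\mathcal I}(\Theta')>\ell^\circ(\Theta')+\ell^{\mathcal I}(\Theta). \tag{11}$$

In case (ii), with probability at least $0.7-o(1)$, inequality (10) holds and the two minimizers lie in $\mathcal A^\circ$ and $\mathcal A^{\mathcal I}$. Adding their optimality inequalities cancels the penalty and contradicts (11).

In case (i), let $\Pi^\circ$ and $\Pi^{\mathcal I}$ be the two posteriors. By Markov's inequality, with probability at least $0.4-o(1)$, inequality (10) holds together with $\Pi^\circ(\mathcal A^\circ)>1/2$ and $\Pi^{\mathcal I}(\mathcal A^{\mathcal I})>1/2$. The two sets are disjoint by (10). Exponentiating (11) and integrating against two copies of the prior yields
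$$\tfrac14<\Pi^\circ(\mathcal A^\circ)\,\Pi^{\mathcal I}(\mathcal A^{\mathcal I})\le\Pi^\circ(\mathcal A^{\mathcal I})\,\Pi^{\mathcal I}(\mathcal A^\circ)<\tfrac14,$$
a contradiction. ∎

## Appendix B. Other Proofs

### B.1 Proof of Lemma 5

Let $\bar G=F\cup E^0$, which has degree at most $2d$. Formula (3) defines $J_s$ and $J_t$ at all points of $L_{\bar G}^2$ with $\Phi\succ0$.

These functions involve $W$ only at pairs within distance three in $\bar G$. The same is true of $(\Theta^0W\Theta^0)_e$ for $e\in\bar G$. We may therefore set all other entries of $W$ to zero, after which $\|W\|_2\le C\lambda$.

Write $z=(\Phi,U)$ and $z'=(\Phi',U')$, and put
$$D=\Phi-\Phi',\qquad V=U-U',\qquad x=\|z-z'\|_F,\qquad Q=P_GR(\Phi)+U/2 .$$
A prime denotes evaluation at $z'$. By (7),
$$\|S-\Phi'^{-1}\|_2+\|R'\|_2+\|Q'\|_2+\|N\|_2+\|N'\|_2+\|V\|_2\le C\delta . \tag{12}$$

Direct multiplication gives
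$$R=R'+D+\rho_1+\rho_2,\qquad T=T'-\rho_1-\rho_2, \tag{13}$$
where $\rho_1=D(S\Phi'-I)+(\Phi'S-I)D$ and $\rho_2=DSD$. For every tuple $X$,
$$\|\rho_1\|_F\le C\delta x,\qquad|\langle X,\rho_2\rangle|\le C\|X\|_2\,x^2 . \tag{14}$$

**The gradient.** The derivative of $J_s$ at $z'$ in the direction $(D,V)$ is
$$\langle S-\Phi'^{-1},D\rangle+\langle dN(z')[D,V],Q'\rangle+\langle N',P_G(D+\rho_1)+V/2\rangle+\gamma\langle s,\rho_1\rangle . \tag{15}$$
By (12), this linear functional is represented by matrices of spectral norm at most $C\delta$. This proves the gradient bound.

The difference $z-P_Gz$ has at most $Cq$ nonzero entries and Frobenius norm at most $x$. So (15) differs from $\langle\nabla J_s(z'),P_Gz-z'\rangle$ by at most $C\delta\sqrt q\,x$.

**The remainder.** We next bound from below the difference between $J_s(z)-J_s(z')$ and (15).

The term $-\gamma\langle s,T\rangle$ contributes $\gamma\langle s,\rho_2\rangle\ge-C\gamma x^2$. The term $\langle N,Q\rangle$ contributes
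$$\langle N-N',Q-Q'\rangle+\langle N',P_G\rho_2\rangle+\langle N-N'-dN(z')[D,V],\,Q'\rangle . \tag{16}$$
The second summand is at most $C\delta x^2$ in absolute value, by (14). So is the third. Indeed, along the segment from $z'$ to $z$, the second derivative of $N$ is a sum of products with two factors from $\{D,V\}$ and all other factors bounded in spectral norm, while $\|Q'\|_2\le C\delta$.

For the first summand, put $\mathcal HV=\Phi'^{-1}V\Phi'^{-1}-cV$. Then
$$\|N-N'-\mathcal HV\|_F=\|\Phi^{-1}U\Phi^{-1}-\Phi'^{-1}U\Phi'^{-1}\|_F\le C\delta x,$$
$$Q-Q'=P_GD+V/2+P_G(\rho_1+\rho_2).$$
Also $\|N-N'\|_F\le Cx$ and $\|P_G(N-N')\|_2\le C\delta$. By (14), the first summand is within $C\delta x^2$ of $\langle\mathcal HV,P_GD+V/2\rangle$. Since $\|\mathcal HV\|_\infty\le C\delta$, replacing $P_GD$ by $D$ costs at most $C\delta\sqrt q\,x$. Thus (16) is at least
$$\langle\mathcal HV,D+V/2\rangle-C\delta x^2-C\delta\sqrt q\,x . \tag{17}$$

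The term $\ell$ contributes $g(D)+\frac c2\|D\|_F^2$, where
$$g(D)=-\log\det(\Phi'+D)+\log\det\Phi'+\langle\Phi'^{-1},D\rangle-\tfrac c2\|D\|_F^2 .$$
On $\{0\prec\Phi\preceq2\xi I\}$, the Hessian of $-\log\det$ is at least $2c$. Hence $g$ is $c$-strongly convex on a convex set containing $D$ and $-V$, and
$$g(D)\ge g(-V)+\langle\nabla g(-V),D+V\rangle+\tfrac c2\|D+V\|_F^2 .$$
The function $g$ and its gradient vanish at zero, and its Hessian there is $\mathcal H$. Since $\|V\|_2\le C\delta$,
$$\big|g(-V)-\tfrac12\langle\mathcal HV,V\rangle\big|\le C\delta x^2,\qquad\|\nabla g(-V)+\mathcal HV\|_F\le C\delta x .$$
It follows that
$$g(D)\ge-\langle\mathcal HV,D+V/2\rangle+\tfrac c2\|D+V\|_F^2-C\delta x^2 .$$

The first term cancels the first term of (17). Using $\|D\|_F^2+\|D+V\|_F^2\ge x^2/3$, we obtain
$$J_s(z)\ge J_s(z')+\langle\nabla J_s(z'),P_Gz-z'\rangle+\Big(\frac c6-C\gamma\Big)x^2-C\delta\sqrt q\,x . \tag{18}$$

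**Changing the pattern.** From (3),
$$J_t(z)-J_s(z)=\langle(P_F-P_G)N,R\rangle-\gamma\langle t-s,T\rangle+2\gamma\lambda(|F|-|G|).$$
Both $(P_F-P_G)N$ and $t-s$ are supported on $F\triangle G$. By (12)–(14), the first term is at least $-C\delta^2q-C\delta\sqrt q\,x-C\delta x^2$. Replacing $T$ by $T'$ in the second term costs at most $C\gamma(\delta\sqrt q\,x+x^2)$.

Apply identity (13) with base point $\Theta^0$. It shows that $T'$ is within $C\delta^2$ of $T(\Theta^0)=\Theta^0-\Theta^0W\Theta^0$ in spectral norm. By (5) and (6),
$$|T'_e-\Theta^0_e|\le3\lambda/8\qquad(e\in\bar G).$$
There are two kinds of pairs.

- If $e\in F\setminus G$, then $\Theta^0_e=0$, and $e$ contributes $2\gamma(\lambda-t_e^TT'_e)\ge\gamma\lambda/4$.
- If $e\in G\setminus F$, then $s_e^T\Theta^0_e\ge3\lambda/2$, and $e$ contributes $2\gamma(s_e^TT'_e-\lambda)\ge\gamma\lambda/4$.

Therefore
$$J_t(z)-J_s(z)\ge(\gamma\lambda/4-C\delta^2)q-C\delta\sqrt q\,x-C\gamma x^2 .$$
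Add this to (18), and bound the total cross term by $cx^2/24+C\delta^2q$. Relations (6) then give (8). ∎

### B.2 Proof of Lemma 6

Truncate $W$ as in Appendix B.1, with $\bar G=E^0$. Write $\Delta=\Phi-\Phi^*$. Here $O(\lambda)$ denotes a tuple of spectral norm at most $C\lambda$.

**Two identities on $\mathcal N_s$.** Since $\|S-(\Phi^*)^{-1}\|_2\le C\lambda$, identity (13) with base point $\Phi^*$ gives
$$R=\Delta+O(\lambda),\qquad P_GR=\Delta+O(\lambda). \tag{19}$$

Let $M_\Phi U=P_GN(\Phi,U)$. The operator $M_\Phi$ is self-adjoint on $L_G$, with eigenvalues at least $c$. From (3),
$$\nabla_UJ_s=M_\Phi(U+P_GR). \tag{20}$$

In (15) with $V=0$, the term containing $dN$ and the terms containing $\rho_1$ are represented by matrices of norm at most $C\gamma\delta$. Hence
$$\nabla_\Phi J_s=P_G(S-\Phi^{-1})+M_\Phi U+O(\lambda).$$
Since $S-\Phi^{-1}=\Phi^{-1}R\Phi^{-1}$, subtracting (20) and using (19) gives
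$$\nabla_\Phi J_s-\nabla_UJ_s=P_G\{\Phi^{-1}(R-P_GR)\Phi^{-1}\}+cP_GR+O(\lambda)=c\Delta+O(\lambda). \tag{21}$$

**The stationary point.** For $\|\Delta\|_\infty\le\delta/2$, put $U=-P_GR(\Phi^*+\Delta)$. By (19), the point $(\Phi^*+\Delta,U)$ lies in $\mathcal N_s$. By (21), the continuous map
$$\Delta\mapsto\Delta-c^{-1}(\nabla_\Phi J_s-\nabla_UJ_s)(\Phi^*+\Delta,U)$$
takes values of norm at most $C\lambda$. Brouwer's theorem gives a fixed point. By (20), it yields a stationary point $\hat z$ with $\|\hat z-z^*\|_\infty\le C\lambda\le\delta/4$. Since $\underline J_s$ is convex and equals $J_s$ near $\hat z$, this point minimizes $\underline J_s$.

**The mean.** For $\beta\ge n/2$, let $\mu_\beta$ have density proportional to $e^{-\beta\underline J_s}$ on $L_G^2$, and let $m_\beta$ be its mean.

We use the following consequence of the logarithmic Sobolev inequality (Bobkov and Ledoux, 2000). If the potential of a probability measure is $\alpha$-strongly convex, then a $1$-Lipschitz function has variance at most $1/\alpha$. It also deviates from its mean by more than $u$ with probability at most $2e^{-\alpha u^2/2}$.

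Suppose that $\|m_\beta-z^*\|_\infty\le\delta/2$. Then each entry of $z-z^*$ has $L^2(\mu_\beta)$ norm at most $C\delta$. A union bound over the entries gives
$$\varepsilon:=\mu_\beta(\mathcal N_s^c)\le Cp\,e^{-\kappa n\delta^2/16}.$$
Since $n\lambda^2\ge1+\log p$, taking $a_1$ large ensures that
$$\varepsilon\le e^{-3n\lambda^2},\qquad\delta\sqrt{p\varepsilon}\le\lambda . \tag{22}$$

The function $\underline J_s(z)-\frac\kappa2\|z-z^*\|_F^2$ is a supremum of affine functions whose slopes have entries bounded by $C\delta$. Hence, almost everywhere,
$$\|\nabla\underline J_s(z)-\kappa(z-z^*)\|_\infty\le C\delta .$$
So each entry of $\nabla\underline J_s$ also has $L^2(\mu_\beta)$ norm at most $C\delta$.

Integration by parts gives $\mathbb E_{\mu_\beta}(\nabla_\Phi\underline J_s-\nabla_U\underline J_s)=0$. Use (21) on $\mathcal N_s$ and the Cauchy–Schwarz inequality on its complement. This gives
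$$c\,\|\mathbb E_{\mu_\beta}\Delta\|_\infty\le C\lambda+C\delta\sqrt\varepsilon\le C\lambda .$$

To locate $U$, let $X\in L_G$ represent the evaluation of one entry, so that $\|X\|_F\le1$. Put
$$w(\Phi)=\mathbf 1\{\|\Delta\|_\infty\le\delta\}\,M_\Phi^{-1}X .$$
Then $\|w\|_F\le1/c$. Integrating by parts in $U$, with $\Phi$ fixed, gives
$$\mathbb E_{\mu_\beta}\langle w(\Phi),\nabla_U\underline J_s\rangle=0 .$$
On $\mathcal N_s$, the integrand is within $C\lambda$ of $\langle X,U+\Delta\rangle$, by (19) and (20). Its $L^2(\mu_\beta)$ norm is at most $C\delta\sqrt p$. Therefore
$$\|\mathbb E_{\mu_\beta}(U+\Delta)\|_\infty\le C\lambda+C\delta\sqrt{p\varepsilon}\le C\lambda .$$

We have shown that $\|m_\beta-z^*\|_\infty\le\delta/2$ implies $\|m_\beta-z^*\|_\infty\le C\lambda\le\delta/4$. The mean $m_\beta$ is continuous in $\beta$ and tends to $\hat z$ as $\beta\to\infty$. The bound $\delta/4$ therefore holds for every $\beta\ge n/2$. Applying (22) at $\beta=n/2$ completes the proof. ∎

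## References

Y. F. Atchadé. Quasi-Bayesian estimation of large Gaussian graphical models. *Journal of Multivariate Analysis*, 173, 2019.

S. Banerjee and S. Ghosal. Bayesian structure learning in graphical models. *Journal of Multivariate Analysis*, 136, 2015.

S. G. Bobkov and M. Ledoux. From Brunn–Minkowski to Brascamp–Lieb and to logarithmic Sobolev inequalities. *Geometric and Functional Analysis*, 10, 2000.

T. Cai, W. Liu, and X. Luo. A constrained $\ell_1$ minimization approach to sparse precision matrix estimation. *Journal of the American Statistical Association*, 106, 2011.

P. Danaher, P. Wang, and D. M. Witten. The joint graphical lasso for inverse covariance estimation across multiple classes. *Journal of the Royal Statistical Society, Series B*, 76, 2014.

L. Gan, N. N. Narisetty, and F. Liang. Bayesian regularization for graphical models with unequal shrinkage. *Journal of the American Statistical Association*, 114, 2019.

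J. Guo, E. Levina, G. Michailidis, and J. Zhu. Joint estimation of multiple graphical models. *Biometrika*, 98, 2011.

M. Hoffmann, J. Rousseau, and J. Schmidt-Hieber. On adaptive posterior concentration rates. *The Annals of Statistics*, 43, 2015.

J. Janková and S. van de Geer. Confidence intervals for high-dimensional inverse covariance estimation. *Electronic Journal of Statistics*, 9, 2015.

S. Janson. *Gaussian Hilbert Spaces*. Cambridge University Press, 1997.

K. Lee and X. Cao. Bayesian inference for high-dimensional decomposable graphs. *Electronic Journal of Statistics*, 15, 2021.

C. Liu and R. Martin. An empirical $G$-Wishart prior for sparse high-dimensional Gaussian graphical models. arXiv:1912.03807, 2019.

P.-L. Loh and M. J. Wainwright. Support recovery without incoherence: A case for nonconvex regularization. *The Annals of Statistics*, 45, 2017.

Y. Niu, D. Pati, and B. K. Mallick. Bayesian graph selection consistency under model misspecification. *Bernoulli*, 27, 2021.

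C. Peterson, F. C. Stingo, and M. Vannucci. Bayesian inference of multiple Gaussian graphical models. *Journal of the American Statistical Association*, 110, 2015.

P. Ravikumar, M. J. Wainwright, G. Raskutti, and B. Yu. High-dimensional covariance estimation by minimizing $\ell_1$-penalized log-determinant divergence. *Electronic Journal of Statistics*, 5, 2011.

Z. Ren, T. Sun, C.-H. Zhang, and H. H. Zhou. Asymptotic normality and optimalities in estimation of large Gaussian graphical models. *The Annals of Statistics*, 43, 2015.

L. S. L. Tan, A. Jasra, M. De Iorio, and T. M. D. Ebbels. Bayesian inference for multiple Gaussian graphical models with application to metabolic association networks. *The Annals of Applied Statistics*, 11, 2017.

R. Vershynin. *High-Dimensional Probability*. Cambridge University Press, 2018.

R. Xiang, K. Khare, and M. Ghosh. High dimensional posterior convergence rates for decomposable graphical models. *Electronic Journal of Statistics*, 9, 2015.

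D. Yang. Posterior asymptotic normality for an individual coordinate in high-dimensional linear regression. *Electronic Journal of Statistics*, 13, 2019.

X. Yang, L. Gan, N. N. Narisetty, and F. Liang. GemBag: Group estimation of multiple Bayesian graphical models. *Journal of Machine Learning Research*, 22, 2021.
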